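\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\btau}{\boldsymbol{\tau}}

\title{Conformal Off-Policy Prediction from Every Initial State\\ at the Optimal Cost in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal off-policy prediction uses logged trajectories to predict the return of a new policy. The guarantee of Zhang, Shi and Luo is averaged over initial states and is asymptotic in sequential problems, where the usable fraction of the data decays exponentially with the horizon. We construct intervals with finite-sample coverage conditional on each of $G$ prescribed groups of initial states, and we determine the optimal cost of this guarantee. Consider a Markov decision process with $K$ stages, $d$ states per stage, arbitrary actions and a known behavior policy, with policy ratios at most $B$ and state distribution ratios at most $\kappa$. From $n$ trajectories, the mean absolute conditional coverage error at level $1-\alpha$ is at most a constant times
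\[
\sqrt{\frac{\alpha B\kappa G}{n}}+\frac{B\kappa Kd}{n\log(3Kd/G)}.
\]
A matching lower bound holds for all prediction sets when $K\gtrsim\log(\kappa d/G)$. In particular, calibration at every initial state to a fixed accuracy takes order $B\kappa dK/\log K$ trajectories. A variant keeps finite-sample conditional coverage when the behavior policy is unknown.
\end{abstract}

\section{Introduction}

A patient who starts a long course of treatment wants to know what outcomes are plausible for someone in the same condition. If the treatment policy is new, the answer must come from records collected under another policy. An estimate of the mean outcome is not enough for this purpose. One needs a prediction interval (PI) for the return, valid for the state from which the patient starts.

\citet{zhang} introduced such PIs for sequential decision making. Their method, COPP, draws pseudo actions and keeps the trajectories whose logged actions agree with them at every stage. They establish asymptotic coverage when the weights are estimated consistently (their Theorems 1 and 6), and finite-sample coverage for one stage when the behavior policy is known (their Theorem 2). These guarantees are marginal, so particular initial states may be badly undercovered. The method also discards most of the data. With $K$ stages and two equally likely logged actions, it keeps a trajectory with probability $2^{-K}$. They leave open how to break this curse of horizon, and how to treat sums of rewards and continuous actions.

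We strengthen their guarantee to finite-sample conditional coverage, for general returns and actions. Some structure is necessary to avoid an exponential cost \citep{jiang}. For finite-state Markov decision processes (MDPs) with long horizons, we find the cost up to universal constants.

\subsection{Related Work}

\textbf{Conformal prediction}. Conformal prediction \citep{vovk05} was extended to covariate shift by \citet{tib}. In contextual bandits, \citet{taufiq} apply it with estimated outcome densities, and \citet{wan} obtain guarantees conditional on the data by rejection sampling. For finite-horizon MDPs, \citet{foffano} use a weight that depends on the unknown dynamics. Their coverage bound loses half the $L_1$ error of the estimated weight, and their bound for the empirical weight estimator grows with the range of the trajectory likelihood ratio. \citet{gan} treat infinite horizons and general states. Their coverage bound is asymptotic and contains the errors of a weight model and a return model. The sharp bounds of \citet{pour} for weighted conformal prediction involve the $\chi^2$ divergence of the shift, which for trajectories can be exponential in $K$. Calibrating separately within groups is classical \citep{vovk12}. Some grouping is necessary for nonatomic covariates \citep{lei,barber}.

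\textbf{Off-policy evaluation}. For the mean return, the Markov property is known to remove the exponential dependence on $K$ \citep{liu,xie,yin,kallus}. Rates with a logarithmic saving in the number of parameters are familiar from functional estimation on large alphabets \citep{wu}; see \citet{ma} for related techniques in bandits. Our saving comes from a different mechanism, and we use no polynomial approximation.

\textbf{Recombining logged transitions}. \citet{font} assemble artificial trajectories from logged transitions. \citet{mandel} generate exact samples through state--action queues and through per-state rejection sampling. Their evaluators are the basis of Step 3 of our algorithm and of Section \ref{sec:ext}. We also borrow the statewise averaging of importance ratios from \citet{xie}, Russian roulette from Monte Carlo simulation, logarithmic smoothing from \citet{catoni} and \citet{sakhi}, and size-biasing along a distinguished path from \citet{lyons}.

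\subsection{Contribution}

On the methodological side, we build many target trajectories at once from logged steps. A trajectory is reweighted only when it passes through a rarely visited state. The trajectories compete for data, so their weights are dependent, and we give a calibration rule that remains valid under this dependence.

On the theoretical side, Theorem \ref{thm:valid} gives finite-sample coverage in every group, for any horizon and any state space. Validity alone is easy to achieve, since the real line is valid. The main result is that the same interval has the optimal error (Theorems \ref{thm:upper} and \ref{thm:lower}), over the whole range from marginal to fully conditional coverage. To our knowledge, no minimax rate was previously available for conditional off-policy prediction in sequential problems. Theorem \ref{thm:unknown} treats unknown behavior policies without estimating them, and allows continuous states.

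\section{Preliminaries: Conditional Conformal Prediction}

Let $X$ be a predictor and $Y$ a real response. Partition the predictor space into $G$ nonempty groups $\mathcal G_1,\dots,\mathcal G_G$ and let $p_g=\Prob(X\in\mathcal G_g)$. Groups with $p_g=0$ are ignored. Let $\widehat q_L,\widehat q_U$ be bounded functions, fitted on separate training data and regarded as fixed. Following \citet{romano}, put
\[
s(x,y)=\max\{\widehat q_L(x)-y,\ y-\widehat q_U(x)\},\qquad C_q(x)=\{y:s(x,y)\le q\}.
\]
Let $F_g$ be the distribution function of $s(X,Y)$ given $X\in\mathcal G_g$. A PI that uses the threshold $\widehat Q_g$ in group $g$ has coverage $F_g(\widehat Q_g)$ there, given the data. We call it \emph{conditionally valid} if $\E F_g(\widehat Q_g)\ge1-\alpha$ for every $g$. When the $F_g$ are continuous, we measure its error by
\begin{equation}\label{eq:risk}
\Risk(\widehat C)=\sum_g p_g\,\E\big|F_g(\widehat Q_g)-(1-\alpha)\big|.
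\end{equation}

For the lower bound we extend this error to arbitrary prediction sets $\widehat C$. Given the data, let $\mathrm{cov}_g(\widehat C)$ and $\mathrm{len}_g(\widehat C)$ be the coverage and mean Lebesgue measure of $\widehat C(X)$ in group $g$. Let $\mathrm{lev}_g(\widehat C)=\sup\{F_g(q):\mathrm{len}_g(C_q)\le\mathrm{len}_g(\widehat C)\}$ be the coverage that the intervals $C_q$ reach with the same length. Define
\begin{equation}\label{eq:risk2}
\Risk(\widehat C)=\sum_g p_g\,\E\Big[\big(1-\alpha-\mathrm{cov}_g(\widehat C)\big)_++\big(\mathrm{lev}_g(\widehat C)-1+\alpha\big)_+\Big].
\end{equation}
The two terms penalize undercoverage and excess length. For threshold rules, \eqref{eq:risk2} equals \eqref{eq:risk}. Indeed, $\mathrm{len}_g(C_q)$ is strictly increasing once it is positive, and $F_g(q)=0$ when it is zero.

\section{Conditional Off-Policy Prediction in Sequential Decision Making}

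\subsection{Problem Formulation}

A trajectory is $\tau=(X_1,T_1,R_1,\dots,X_K,T_K,R_K)$, with states, actions and rewards in standard Borel spaces. Its $k$th \emph{step} is $(T_k,R_k,X_{k+1})$, where $X_{K+1}$ is a dummy state. The return $Y$ is any real measurable function of $\tau$, such as $R_K$ or $\sum_kR_k$. For calibration we observe $n$ i.i.d.\ trajectories under a behavior policy $\pi_b$, with states $X_{ki}$. We predict the return $Y^{\pi_e}$ of an independent trajectory under a target policy $\pi_e$ from its initial state. The preceding section is applied to $(X_1,Y^{\pi_e})$.

\begin{assumption}\label{as:markov}
The law of $X_1$ is the same under both policies. Under both, $(R_k,X_{k+1})$ given the past and $T_k$ has an unknown law $P_k(\cdot|X_k,T_k)$.
\end{assumption}

\begin{assumption}\label{as:policy}
The behavior policy $\pi_{b,k}(\cdot|x)$ is known and depends only on the current state. For every history $h$ ending in $x$, the law $\pi_{e,k}(\cdot|h)$ has a density $\rho_k(\cdot|h)\le B$ with respect to $\pi_{b,k}(\cdot|x)$.
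\end{assumption}

If the whole history is taken as the state, these assumptions cover the sequential model of \citet{zhang} with a known behavior policy. The next assumption is needed only for efficiency. Call a pair $z=(k,x)$ a \emph{cell}, and let $\mu(z)$ and $\nu(z)$ be the probabilities that $X_k=x$ under $\pi_b$ and $\pi_e$.

\begin{assumption}\label{as:finite}
Each stage has at most $d$ states, $\nu(z)\le\kappa\mu(z)$ for every cell, and each $F_g$ is continuous.
\end{assumption}

Thus $G\le d$. The case $G=1$ is marginal coverage, and $G=d$ is coverage from every initial state. We impose no lower bound on $\mu(z)$ or $p_g$.

\subsection{Calibration with Recombined Trajectories}

Two simpler methods explain our construction.

\textbf{Following one trajectory}. Accept the $k$th logged step with probability $\rho_k/B$ and keep the trajectories whose steps are all accepted. This gives exact target samples, but only $nB^{-K}$ of them on average.

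\textbf{Switching between trajectories}. After a rejection, try another logged trajectory in the same cell, as in \citet{mandel}. This works in frequently visited cells. In a rarely visited cell the supply may run out. Discarding the unfinished trajectories biases the sample. Giving them infinite scores is safe, but can lose a constant number of trajectories for each of the $Kd$ cells.

\textbf{Our proposal}. We cross rarely visited cells by reweighting. The variance of the weight grows exponentially in the number of such cells, so a trajectory can afford logarithmically many of them. This is the source of the logarithm in the rate.

We call the trajectories under construction \emph{particles}. The \emph{visitors} of $z=(k,x)$ are the indices $i$ with $X_{ki}=x$, and $N(z)$ is their number. A cell is \emph{crowded} if $N(z)\ge LB$ and \emph{sparse} otherwise. When a visitor $i$ is \emph{offered} to a particle with history $h$, it is accepted with probability $\rho_k(T_{ki}|h)/B$, using a fresh coin. A particle advances by copying the $k$th step of an accepted visitor. It stops being active when it is \emph{dropped}, with weight zero, or \emph{frozen}, with its weight unchanged.

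Algorithm \ref{alg} gives the details. The lottery makes it unlikely that two particles need the same sparse cell. Each logged step is offered at most once.

\begin{algorithm}[ht]
\caption{Conditional off-policy prediction with recombined trajectories}\label{alg}
\textbf{Input:} Calibration data; $\pi_b,\pi_e,B$; the groups; the score $s$; the level $\alpha$; parameters $1\le J\le n$, $L>0$, $\theta\in(0,1]$, $M\ge1$, $\gamma\in(0,1/2]$.
\begin{enumerate}[label=\arabic*:,leftmargin=*]
\item For $j\le J$, start an active particle at $X_{1j}$ with weight $W_j=1$, load $v_j=1$ and flag $\chi_j=0$. Perform Steps 2--4 for $k=1,\dots,K$, in the cells of stage $k$.
\item Each active particle in a sparse cell with $\chi_j=0$ enters a lottery and sets $\chi_j=1$. With probability $\theta$ it wins and sets $W_j=1/\theta$. Otherwise it is dropped.
\item In a crowded cell with $N$ visitors, go through the first $\lceil N/2\rceil$ in index order. Offer each to the lowest-indexed active particle still waiting there. A particle copies the first step it accepts. Freeze any particle left waiting.
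\item In a sparse cell with $N$ visitors, freeze all active particles if there are two or more. If there is exactly one, say $j$, multiply $v_j$ by $1+(B-1)/N$, and freeze $j$ if $v_j>M$. Otherwise offer it all $N$ visitors, let $A$ be the number accepted, and multiply $W_j$ by $AB/N$. Drop $j$ if $A=0$. If $A>0$, it copies an accepted step chosen uniformly at random.
\item For each particle that completes stage $K$, compute its score $S_j$. Set $V_j=1$ if $\chi_j=0$, and $V_j=\gamma^{-1}\log(1+\gamma W_j)$ if $\chi_j=1$. Set $V_j=0$ for all other particles.
\item Let $\mathcal J_g$ be the set of particles started in $\mathcal G_g$. Put $J_g=|\mathcal J_g|$, $H_g=\sum_{j\in\mathcal J_g}\chi_j$ and $r_g=(1-\alpha)(J_g+1)+1/\gamma$. If $r_g>J_g$, set $\widehat Q_g=\infty$. Otherwise, with $\inf\emptyset=\infty$, set
\[
\widehat Q_g=\inf\Big\{q:\sum_{j\in\mathcal J_g}V_j\,\I(S_j\le q)\ge r_g+\gamma H_g\Big\}.
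\]
\end{enumerate}
\textbf{Output:} $\widehat C(x)=[\widehat q_L(x)-\widehat Q_g,\ \widehat q_U(x)+\widehat Q_g]$ for $x\in\mathcal G_g$.
\end{algorithm}

\textbf{Statistical properties}. The first result holds whatever the tuning parameters are.

\begin{theorem}[Finite-sample conditional coverage]\label{thm:valid}
Under Assumptions \ref{as:markov} and \ref{as:policy}, for all $n$, $K$ and $\alpha\in(0,1)$, the output of Algorithm \ref{alg} satisfies
\[
\Prob\big(Y^{\pi_e}\in\widehat C(X_1)\mid X_1\in\mathcal G_g\big)\ge1-\alpha\qquad\text{for every $g$ with }p_g>0.
\]
\end{theorem}

Below, $c,c_0,c_1$ denote positive universal constants, and $c$ may change between occurrences. Write
\[
\Lambda=\frac{3Kd}{G},\qquad \delta_n=\frac{B\kappa Kd}{n\log\Lambda}.
\]

\begin{theorem}[Finite-sample efficiency]\label{thm:upper}
Suppose Assumptions \ref{as:markov}--\ref{as:finite} hold and $n\ge32B\kappa$. Run Algorithm \ref{alg} with
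\[
J=\lfloor n/(32B\kappa)\rfloor,\quad L=64\log\Lambda,\quad M=1/\theta=\Lambda^{1/4},\quad\gamma=\Lambda^{-3/4}.
\]
Then
\[
\sum_gp_g\Big|\Prob\big(Y^{\pi_e}\in\widehat C(X_1)\mid X_1\in\mathcal G_g\big)-(1-\alpha)\Big|\le c\,\delta_n,
\qquad
\Risk(\widehat C)\le c\Big(\sqrt{\frac{\alpha B\kappa G}{n}}+\delta_n\Big).
\]
\end{theorem}

The square-root term does not involve $K$, and neither term involves the number of actions. The bound on $\Risk$ cannot be improved, even by giving up validity or by using sets of another shape.

\begin{theorem}[Minimax optimality]\label{thm:lower}
Let $\alpha\le1/2$, $B\ge2$, $\kappa\ge8$, $d\ge5$, $1\le G\le d$ and $K\ge c_0\log(\kappa d/G)$. Take $\widehat q_L=\widehat q_U=0$ and actions $\{0,1\}$. Let $\pi_e$ always choose $1$ and let $\pi_b$ choose $1$ with probability $1/B$. For every possibly randomized prediction set $\widehat C$ computed from $n$ trajectories, some model satisfying Assumptions \ref{as:markov}--\ref{as:finite}, with $Y=R_K$, has
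\[
\Risk(\widehat C)\ge c_1\min\Big\{\alpha,\ \sqrt{\frac{\alpha B\kappa G}{n}}+\delta_n\Big\}.
\]
\end{theorem}

The real line is valid and has error $\alpha$. So in this range the two theorems determine the minimax error for every $n$. For $\varepsilon$ below a small constant times $\alpha$, the number of trajectories necessary and sufficient for error $\varepsilon$ is of order
\begin{equation}\label{eq:complexity}
B\kappa\Big(\frac{\alpha G}{\varepsilon^2}+\frac{Kd}{\varepsilon\log(3Kd/G)}\Big).
\end{equation}
This is sublinear in the horizon. It also shows when conditioning is cheap. If $d\le K$ and $\varepsilon\ge\alpha\log(K)/K$, then \eqref{eq:complexity} has the same order for $G=d$ as for $G=1$. Some condition on $K$ is needed in Theorem \ref{thm:lower}, since for $K=G=1$ rejection sampling has an error that does not depend on $d$.

\subsection{Extension to Unknown Behavior Policies}\label{sec:ext}

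Now let $\pi_b$ be unknown and possibly history-dependent. Partition the state--action space of each stage into finitely many measurable bins, with $\bar D$ bins over all stages. Suppose that any two laws $P_k(\cdot|x,t)$ from the same bin are within total variation distance $\omega_k$, and that $\omega=\sum_k\omega_k$ is known. For finite spaces, singleton bins give $\omega=0$.

Start $J\le n$ particles as before. At stage $k$, each active particle draws its own action from $\pi_e$. If a bin contains no more active particles than logged pairs $(X_{ki},T_{ki})$, match the particles to distinct pairs in index order. Each particle copies the reward and next state of its match. Otherwise freeze all particles in the bin and give them the score $\infty$. Let $\widehat Q_g$ be the $\bar r_g$th smallest score in group $g$, where
\[
\bar r_g=\lceil(1-\alpha+2\omega)(J_g+1)\rceil+16,
\]
and let $\widehat Q_g=\infty$ if $\bar r_g>J_g$.

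\begin{theorem}[Unknown behavior policy]\label{thm:unknown}
Under Assumption \ref{as:markov} and the condition on the bins, this PI is conditionally valid for all $n$ and $J$. Suppose also that the $F_g$ are continuous, and that every bin is at most $\bar\kappa$ times as likely under $\pi_e$ as under $\pi_b$. If $J=\lfloor n/(12\bar\kappa)\rfloor\ge1$, then
\[
\Risk(\widehat C)\le c\Big(\sqrt{\frac{\alpha\bar\kappa G}{n}}+\frac{\bar\kappa(\bar D+G)}{n}+\omega\Big).
\]
\end{theorem}

For finite MDPs, this replaces the asymptotic marginal guarantee of \citet{zhang} by a finite-sample conditional one, with no estimate of $\pi_b$. Next suppose that state--action pairs lie in $[0,1]^p$ and the kernels are Lipschitz in total variation with a known constant. A grid then makes $\bar\kappa\bar D/n+\omega$ of order $K(\bar\kappa/n)^{1/(p+1)}$, so the cost is again polynomial in $K$.

\section{Conclusion and Discussion}

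In a finite-state MDP, off-policy PIs can be valid from every initial state in finite samples, and their optimal cost at long horizons is \eqref{eq:complexity}. The tuning in Theorem \ref{thm:upper} uses a bound on $\kappa$. A wrong bound affects efficiency but not coverage. We have not optimized the constants or tested the method numerically. We also do not determine the rate for horizons shorter than those in Theorem \ref{thm:lower}, or the optimal conditional rate for unknown $\pi_b$. With $m$ actions and $\bar\kappa=B\kappa$, the second term of Theorem \ref{thm:unknown} exceeds $\delta_n$ by a factor of order $m\log\Lambda$.

\appendix

\section{PROOFS OF COVERAGE AND EFFICIENCY}

We use three standard facts about a binomial variable $Z$ with parameters $(m,p)$:
\[
\Prob(Z\le mp/2)\le e^{-mp/8},\qquad\Prob(Z\ge a)\le(emp/a)^a\ \ (a\ge mp),\qquad\E\frac1{1+Z}\le\frac1{(m+1)p}.
\]

For the analysis, complete every frozen or dropped particle by drawing its remaining steps from the target law with fresh randomness. Let $\btau=(\tau_1,\dots,\tau_J)$ be the completed trajectories and let $S_j$ be their scores. This leaves $\widehat Q_g$ unchanged, because unfinished particles have $V_j=0$. From now on, $W_j$ and $\chi_j$ denote final values.

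\begin{lemma}\label{lem:weights}
The trajectories $\tau_1,\dots,\tau_J$ are i.i.d.\ from the target law. For every set $\mathcal A$ of particles and all $j\ne l$,
\begin{enumerate}[label=(\alph*)]
\item $\E[\prod_{i\in\mathcal A}W_i\mid\btau]=1$;
\item $\E[W_j^2\chi_j\mid\btau]\le(M/\theta)\E[\chi_j\mid\btau]$ and $\E[W_j^2\mid\btau]\le M/\theta$;
\item $\E[W_j\I(l\text{ wins a lottery})\mid\btau]\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide each stage into a lottery round (Step 2) and a move round (Steps 3 and 4). The move round of stage $k$ reveals all logged steps of that stage, the coins, the uniform choices and the completion draws. Let $\mathcal F_0$ be generated by the logged initial states, and $\mathcal F_s$ by everything revealed through round $s$. Let $\xi_{js}$ be the factor applied to the weight of $j$ in round $s$, equal to one if the weight is not updated. Write $\xi_s=(\xi_{js})_j$.

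Consider a move round and condition on $\mathcal F_{s-1}$. By Assumptions \ref{as:markov} and \ref{as:policy}, the logged steps are independent, each with the behavior law of its cell. Each is offered at most once, to a particle in the same cell that is determined by earlier acceptance decisions. An offer is accepted with probability $1/B$. Given acceptance, the step has the target law for that particle's history. Hence the successive decisions are independent Bernoulli$(1/B)$ variables. Given all decisions and uniform choices, the particles' new steps, whether copied or completed, are independent with their target laws.

The factors $AB/N$ are functions of disjoint sets of decisions. So they are independent of one another and of the particles' new steps. They have mean $1$ and second moment $1+(B-1)/N$. In a lottery round, the nontrivial factors are independent with mean $1$ and second moment $1/\theta$.

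Iterating shows that the $\tau_j$ are i.i.d.\ from the target law. It also shows that, given $\mathcal F_{s-1}$ and $\xi_s$, the remaining parts of the $\tau_j$ are independent target continuations of the histories known before round $s$. That law does not depend on $\xi_s$. Thus $\xi_s$ and $\btau$ are independent given $\mathcal F_{s-1}$, and the stated properties of the factors also hold given $\mathcal F_{s-1}\vee\sigma(\btau)$.

In this enlarged filtration, the product of the current weights over $\mathcal A$ is a martingale, which gives (a). The current weight of $j$ times the lottery factors of $l$ so far is also a martingale, which gives (c). For (b), put $m_j=\prod_s\E[\xi_{js}^2\mid\mathcal F_{s-1}]$. Successive conditioning gives $\E[W_j^2/m_j\mid\btau]=1$. On $\{\chi_j=0\}$ we have $W_j=m_j=1$, so $\E[\chi_jW_j^2/m_j\mid\btau]=\E[\chi_j\mid\btau]$. Step 4 ensures that $m_j\le M/\theta$, and both claims follow.
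\end{proof}

By the \emph{labels} we mean the groups of the $J$ initial states. Given the labels, the scores in group $g$ are i.i.d.\ with distribution function $F_g$. Let $S^g_{(i)}$ be their order statistics, and let $\mathcal A_i$ be the set of the $i$ particles of the group with the smallest scores, with ties broken by index. The randomized probability integral transform gives uniform order statistics $U^g_{(i)}\le F_g(S^g_{(i)})$, with equality if $F_g$ is continuous. We set $(S^g_{(i)},U^g_{(i)})=(-\infty,0)$ for $i\le0$ and $(\infty,1)$ for $i>J_g$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:valid} (Finite-sample conditional coverage)}]
Every particle satisfies
\begin{equation}\label{eq:smooth}
\exp\{\gamma(V_j-1)-\gamma^2\chi_j\}\le1-\gamma+\gamma W_j.
\end{equation}
If $\chi_j=0$, this holds because $V_j\le1=W_j$. If $\chi_j=1$, the left side is at most $(1+\gamma W_j)e^{-\gamma-\gamma^2}$, and $e^{-\gamma-\gamma^2}\le1-\gamma$ for $\gamma\le1/2$. By expanding and using Lemma \ref{lem:weights}(a), the product of the right sides of \eqref{eq:smooth} over $\mathcal A_i$ has mean one given $\btau$.

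Fix $g$ and condition on the labels. We may assume $r_g\le J_g$. Let $I$ be the least $i\le J_g$ with $\sum_{j\in\mathcal A_i}V_j\ge r_g+\gamma H_g$, or $J_g+1$ if there is none. Since $V_j\ge0$, we have $\widehat Q_g\ge S^g_{(I)}$. For $i\le J_g$, the event $I\le i$ implies $\sum_{j\in\mathcal A_i}\{\gamma(V_j-1)-\gamma^2\chi_j\}\ge\gamma(r_g-i)$. Markov's inequality gives
\[
\Prob(I\le i\mid\btau)\le\min\{1,e^{-\gamma(r_g-i)}\}.
\]
Let $\zeta$ be an independent exponential variable with mean $1/\gamma$, and put $I'=\max\{0,\lceil r_g-\zeta\rceil\}\le J_g$. The right side above is $\Prob(I'\le i)$ for $i\ge0$. So $I$ stochastically dominates $I'$ given $\btau$, and
\[
\E F_g(\widehat Q_g)\ge\E F_g(S^g_{(I')})\ge\E U^g_{(I')}=\frac{\E I'}{J_g+1}\ge\frac{r_g-1/\gamma}{J_g+1}=1-\alpha.\qedhere
\]
\end{proof}

The next lemma converts an error in rank into an error in coverage. Put $i_g=\lceil(1-\alpha)(J_g+1)\rceil$.

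\begin{lemma}\label{lem:rank}
\emph{(a)} Let $U_{(i)}$ be the order statistics of $m\ge1$ independent uniform variables, extended as above. Fix an integer $1\le r\le m+1$. For any random integer $Z\ge0$, however it depends on the sample, both $\E[U_{(r+Z)}-U_{(r)}]$ and $\E[U_{(r)}-U_{(r-Z)}]$ are at most $(2\E Z+8)/m$.

\emph{(b)} Let the scores come from $J$ i.i.d.\ target trajectories, with each $F_g$ continuous. Suppose a conditionally valid PI has $\widehat Q_g\le S^g_{(i_g+Z_g)}$ for random integers $Z_g\ge0$. Put $\delta=(4\sum_g\E Z_g+20G)/J$. Then
\[
\sum_gp_g|\E F_g(\widehat Q_g)-(1-\alpha)|\le\delta,\qquad\Risk(\widehat C)\le2\delta+\sqrt{\alpha G/J}.
\]
\end{lemma}

\begin{proof}
(a) Let $0<u<m$. If $U_{(r+Z)}-U_{(r)}>u/m$, then $Z>u/2$ or $U_{(r+\lfloor u/2\rfloor)}-U_{(r)}>u/m$. The spacings are exchangeable, so the last event has probability at most $\Prob(U_{(\lfloor u/2\rfloor)}>u/m)\le e^{-u/8}$. Integrate over $u$. The other direction is symmetric.

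(b) Write $U_g^\circ=U^g_{(i_g)}$. Apply (a) given the labels, on the event $J_g\ge Jp_g/2$. The complement has probability at most $e^{-Jp_g/8}\le3/(Jp_g)$. Therefore
\[
\sum_gp_g\E\big(F_g(\widehat Q_g)-U_g^\circ\big)_+\le\Big(4\sum_g\E Z_g+19G\Big)\Big/J.
\]
Given the labels, $U_g^\circ$ has mean at most $1-\alpha+1/(J_g+1)$ and variance at most $\alpha/(J_g+1)$. Also $p_g\E(J_g+1)^{-1}\le1/J$. Together with validity, this proves the first claim. The positive part of a centered variable has mean at most half the standard deviation. So Jensen's inequality and $\sum_g\sqrt{p_g}\le\sqrt G$ give
\[
\sum_gp_g\E\big(F_g(\widehat Q_g)-1+\alpha\big)_+\le\delta+\tfrac12\sqrt{\alpha G/J}.
\]
By validity, $\Risk(\widehat C)$ is at most twice the left side.
\end{proof}

To control the load of a particle we need lower bounds on the counts $N(z)$ along its path. The path is built from the same data as these counts. The next lemma handles this dependence. Let $\Prob_j$ be the probability measure with density $W_j$ with respect to $\Prob$.

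\begin{lemma}\label{lem:shadow}
Fix $j$ and let $n'=\lfloor n/32\rfloor$. Under $\Prob_j$, on an extension of the probability space, there are $n'$ independent copies of the behavior state sequence, called shadows, that are independent of $\tau_j$ and have the following property. Let $\Gamma(z)$ count the shadows in $z$. Say that an overflow occurs when $j$ is active in a crowded cell $z$ with $\Gamma(z)>N(z)/2$. If $j$ is active on reaching a cell $z$ and no overflow occurred at an earlier stage, then $N(z)\ge1+\Gamma(z)$.
\end{lemma}

\begin{proof}
Passing to $\Prob_j$ multiplies the conditional law of round $s$ by $\xi_{js}$. This makes $j$ win its lottery. The only other rounds affected are those in which $j$ receives offers in a sparse cell. In such a round let $a_i$ indicate acceptance of visitor $i$, and let $I$ be the visitor whose step is copied. Under $\Prob$, the event $I=i$ has probability $a_i/A$ given the steps and coins, read as zero if $A=0$. Multiplying by $AB/N$ gives $Ba_i/N$. So under $\Prob_j$ the index $I$ is uniform among the visitors. Given $I$, all logged steps of the round are independent. The step of $I$ has the target law, and the others have their behavior laws.

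The \emph{carrier} of $j$ is logged trajectory $j$ at stage one, and afterwards the trajectory whose step $j$ last copied. It is a visitor of the cell of $j$. We assign to the shadows distinct logged trajectories, their \emph{hosts}. Each host is in the same state as its shadow and differs from the carrier. At stage one, take any fixed $n'$ indices other than $j$.

In a move round, shadows outside the cell of $j$ keep their hosts. Those inside receive new distinct hosts in that cell, by a fixed rule.
\begin{itemize}
\item In a sparse cell, use visitors other than $I$. There are enough, since the old hosts exclude the carrier.
\item In a crowded cell without overflow, use the last $\lfloor N/2\rfloor$ visitors, which are never offered.
\end{itemize}
Each shadow then takes the next state of its host. The new carrier, if there is one, is not a host. If an overflow occurs, or $j$ is frozen before the offers of the round are made, advance the shadows by fresh behavior draws in that round and all later ones.

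Given the past, the next states of the shadows are independent with their behavior laws. They are also independent of the next step of $\tau_j$, which has the target law. For sparse cells this is the first paragraph. In a crowded cell the round is not tilted, and the step of $\tau_j$ is a function of the steps offered in that cell, their coins and a completion draw. None of these involves a host. Induction over stages gives the joint law claimed. The inequality holds because the carrier and the hosts in $z$ are distinct visitors.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper} (Finite-sample efficiency)}]
Put $D=Kd$, $H=\sum_gH_g$ and
\[
\Phi=\sum_j\E[W_j\I(j\text{ is frozen})]=\sum_j\Prob_j(j\text{ is frozen}).
\]
Since $\Lambda\ge3$, we have $\gamma\le1/2$, and Theorem \ref{thm:valid} applies.

\emph{Step 1: the error in rank.} We find $Z_g$ as in Lemma \ref{lem:rank}(b) with
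\begin{equation}\label{eq:rank}
\sum_g\E Z_g\le4G/\gamma+2\Phi+5\gamma(M/\theta)\E H.
\end{equation}
If $r_g>J_g$, take $Z_g=J_g+1-i_g\le1+1/\gamma$. Otherwise put $\Delta_g=\sum_{j\in\mathcal J_g}(W_j-V_j)+\gamma H_g$, in which every term is nonnegative. Let $I^+$ be the least $i\le J_g$ with $\sum_{j\in\mathcal A_i}W_j\ge r_g+\Delta_g$, or $J_g+1$ if there is none. Then $\widehat Q_g\le S^g_{(I^+)}$, and we take $Z_g=(I^+-i_g)_+$.

By Lemma \ref{lem:weights}, given $\btau$, the sum $\sum_{j\in\mathcal A_i}W_j$ has mean $i$ and variance at most $\sigma_g^2=(M/\theta)\E[H_g\mid\btau]$. For an integer $u\ge1$, the event $I^+>\lceil r_g\rceil+u$ requires that $\Delta_g>u/2$, or that this sum at $i=\lceil r_g\rceil+u$ is below its mean by at least $u/2$. The latter has conditional probability at most $\min\{1,4\sigma_g^2/u^2\}$. Summing over $u$,
\[
\E[Z_g\mid\btau]\le2+1/\gamma+2\E[\Delta_g\mid\btau]+4\sigma_g\le4/\gamma+2\E[\Delta_g\mid\btau]+2\gamma\sigma_g^2.
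\]
A particle that is not frozen has $W_j-V_j\le\gamma W_j^2\chi_j/2$. Lemma \ref{lem:weights}(b) therefore gives $\sum_g\E\Delta_g\le\Phi+\frac32\gamma(M/\theta)\E H$, which proves \eqref{eq:rank}.

\emph{Step 2: bad cells.} Cells with $\mu(z)=0$ are almost surely not visited and may be ignored. For the others put $\lambda_z=n\mu(z)/B$ and $u_z=\max\{L,\lambda_z/2\}$. Let $\widetilde N(z)$ count the $\tau_j$ passing through $z$. It is binomial with mean $J\nu(z)\le\lambda_z/32\le u_z/16$. In a crowded cell, once no particle is waiting, extend the acceptance decisions by independent Bernoulli$(1/B)$ variables until there are $\lceil N(z)/2\rceil$ of them. Call $z$ \emph{bad} if any of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $\lambda_z>2L$ and $N(z)<B\lambda_z/2$;
\item $\widetilde N(z)>u_z/4$;
\item $N(z)\ge Bu_z$ and fewer than $u_z/4$ of the decisions are acceptances.
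\end{enumerate}
The probabilities are at most $e^{-u_z/4}$, $(e/4)^{u_z/4}$ and $e^{-u_z/16}$. Hence $\Prob(z\text{ bad})\le3e^{-u_z/16}$. Suppose $z$ is not bad. If it is sparse, then $\lambda_z\le2L$. If it is crowded, then $N(z)\ge Bu_z$ and no particle is frozen there.

By Minkowski's inequality given $\btau$ and Lemma \ref{lem:weights}(b), the $L_2$ norm of $\sum_jW_j\I(z\in\tau_j)$ is at most $\sqrt{M/\theta}\,\|\widetilde N(z)\|_2\le\Lambda^{1/4}(1+u_z)$. The Cauchy--Schwarz inequality and $u_z\ge64\log\Lambda$ give
\begin{equation}\label{eq:bad}
\E\Big[\I(z\text{ bad})\sum_jW_j\I(z\in\tau_j)\Big]\le2\Lambda^{1/4}(1+u_z)e^{-u_z/32}\le128\Lambda^{-3/4}.
\end{equation}
The same bound holds with every $W_j$ replaced by one. A lottery takes place either in a bad cell or in a cell with $J\nu(z)\le L/16$. Therefore
\begin{equation}\label{eq:H}
\E H\le D(L/16+128).
\end{equation}

\emph{Step 3: the frozen weight.} Suppose $j$ is frozen. By Step 2 and Lemma \ref{lem:shadow}, one of the following occurs:
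\begin{enumerate}[label=(\alph*)]
\item $\tau_j$ meets a bad cell;
\item $\tau_j$ shares a cell having $\lambda_z\le2L$ with $\tau_l$, for a lottery winner $l\ne j$;
\item $\tau_j$ meets a cell with $\Gamma(z)>Bu_z/2$;
\item $\sum_{z\in\tau_j}B/\{1+\Gamma(z)\}>\log M$.
\end{enumerate}
Indeed, without (a) and (b), the particle can be frozen only because $v_j>M$. Without (a) and (c), there is no overflow, and then $\log v_j$ is at most the sum in (d).

We bound the sum over $j$ of the $\Prob_j$-probability of each event. For (a), \eqref{eq:bad} gives $128D\Lambda^{-3/4}$. For (b), Lemma \ref{lem:weights}(c) gives
\[
\theta\sum_{z:\lambda_z\le2L}\{J\nu(z)\}^2\le D\theta L^2.
\]
Under $\Prob_j$, the trajectory $\tau_j$ has the target law and is independent of the shadows. Each $\Gamma(z)$ is binomial with mean at most $Bu_z/16$. So (c) contributes at most
\[
\sum_zJ\nu(z)(e/8)^{Bu_z/2}\le\sum_z(u_z/16)e^{-u_z/2}\le D/\Lambda.
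\]
By Markov's inequality, (d) contributes at most
\[
\frac J{\log M}\sum_z\frac{B\nu(z)}{(n'+1)\mu(z)}\le\frac{32JB\kappa D}{n\log M}\le\frac{4D}{\log\Lambda}.
\]
Hence $\Phi\le cD/\log\Lambda$.

Finally, $G/\gamma=3D\Lambda^{-1/4}$ and $\gamma M/\theta=\Lambda^{-1/4}$. With \eqref{eq:rank} and \eqref{eq:H}, this gives $G+\sum_g\E Z_g\le cD/\log\Lambda$. Since $J\ge n/(64B\kappa)$, Lemma \ref{lem:rank}(b) proves both claims.
\end{proof}

\section{PROOF OF THE LOWER BOUND}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower} (Minimax optimality)}]
\emph{Step 1: reduction to testing.} Put $G'=\min\{G,\lfloor d/5\rfloor\}$ and $d'=\lfloor d/G'\rfloor$. Then $G'\ge G/9$, $5\le d'\le9d/G$ and $G'd'\ge d/2$. Our models have $G'$ components that do not communicate, each with at most $d'$ states per stage. A component has one initial state, its \emph{hub}. The hubs lie in distinct groups and have probability $1/G'$ each. A state stays put unless a transition is specified, and all rewards before stage $K$ are zero.

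Let $\mathsf P_p$ put mass $1-p$ uniformly on $[-1,1]$ and mass $p$ uniformly on $[-5,-1]\cup[1,5]$. Fix $0<\varepsilon\le\alpha/32$. Component $g$ will have a bit $\vartheta_g$, and its target return will have law $\mathsf P_p$, where
\[
p=\alpha-\varepsilon\ \text{ if }\vartheta_g=0,\qquad\alpha+\varepsilon\le p\le4/5\ \text{ if }\vartheta_g=1.
\]
If $\vartheta_g=0$ and $\mathrm{len}_g(\widehat C)\ge2$, then $\mathrm{lev}_g(\widehat C)\ge1-\alpha+\varepsilon$. If $\vartheta_g=1$, the density is at most $(1-p)/2$, so $\mathrm{len}_g(\widehat C)<2$ implies $\mathrm{cov}_g(\widehat C)\le1-\alpha-\varepsilon$.

Give the components independent priors with uniform $\vartheta_g$. Suppose that, for each $g$, the laws of the data given $\vartheta_g=0$ and given $\vartheta_g=1$ are within total variation distance $1/2$. Then one of the two errors above has probability at least $1/4$ in each component, and the average of $\Risk(\widehat C)$ over the prior is at least $\varepsilon/4$.

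Both constructions below begin in the same way. Put $\kappa'=\kappa/8$ and $k_0=\lceil\log_2\kappa\rceil$. In stages $1,\dots,k_0$, action $0$ at the hub leads to an absorbing state $o$ with probability $b$, where $\{1-b(1-1/B)\}^{k_0}=1/\kappa'$. A solution $b\in[0,1]$ exists because $B^{-k_0}\le1/\kappa'\le1$. Within a component, the hub then has mass $1$ under $\pi_e$ and $1/\kappa'$ under $\pi_b$.

\emph{Step 2: the square-root term.} Make no further transitions. At stage $K$, action $1$ at the hub yields $\mathsf P_{\alpha-\varepsilon}$ or $\mathsf P_{\alpha+\varepsilon}$ according to $\vartheta_g$. All other state--action pairs yield $\mathsf P_\alpha$. The assumptions hold. A logged trajectory takes action $1$ at the final hub of component $g$ with probability $1/(B\kappa'G')$. For any values of the other bits, the Kullback--Leibler divergence between the two data laws is at most
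\[
\frac n{B\kappa'G'}\cdot\frac{4\varepsilon^2}{(\alpha+\varepsilon)(1-\alpha-\varepsilon)}\le\frac{12n\varepsilon^2}{\alpha B\kappa'G'}.
\]
By Pinsker's inequality, Step 1 applies with $\varepsilon=\min\{\alpha/32,\ c\sqrt{\alpha B\kappa G/n}\}$ for small $c$.

\emph{Step 3: hiding the bit in parities.} Put
\[
D'=Kd',\qquad\ell=\lceil8\log D'\rceil,\qquad w=\Big\lfloor\frac{d'-3}2\Big\rfloor\ge\frac{d'}6,\qquad\beta=\Big\lfloor\frac{K-k_0-2}{\ell+1}\Big\rfloor.
\]
If $c_0$ is large enough, the condition on $K$ gives $K\ge2\max\{k_0+2,\ell+1\}$. Hence $\beta\ge K/\{4(\ell+1)\}$. Define $a\in(0,1/w)$ by $1-(1-wa)^\beta=4\varepsilon$. Then
\begin{equation}\label{eq:a}
w\beta a\le8\varepsilon\le1/8,\qquad a\le c\,\varepsilon\log(D')/D'.
\end{equation}
Since $D'\ge K\ge c_0$, we may also assume that $2a\ell\le1/6$.

Add a second absorbing state $o'$ and $2w$ \emph{lane} states $(i,u)$, with $i\le w$ and $u\in\{0,1\}$. At stage $k_0+1$, action $0$ at the hub leads to $o$ and to $o'$ with probability $1/4$ each. Next come $\beta$ blocks of $\ell+1$ stages, whose positions are numbered $0,\dots,\ell$. A \emph{chain} is a pair consisting of a block and an index $i\le w$. Each chain has its own bits $\sigma_1,\dots,\sigma_\ell$. The transitions in a block are as follows.
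\begin{itemize}
\item At position $0$, action $1$ at the hub leads to each state $(i,0)$ with probability $a$.
\item At positions $0,\dots,\ell-1$, action $0$ at the hub leads to each lane state with probability $a$.
\item At positions $1\le s<\ell$, action $1$ takes $(i,u)$ to $(i,u\oplus\sigma_s)$. At position $\ell$ it leads to $o'$ if $u\oplus\sigma_\ell=1$, and to $o$ otherwise.
\item Action $0$ in a lane state leads to the hub.
\end{itemize}
At stage $K$ the reward has law $\mathsf P_1$ in $o'$ and $\mathsf P_{\alpha-\varepsilon}$ elsewhere. Given $\vartheta_g$, draw the bit strings of the chains in component $g$ independently and uniformly among those with parity $\vartheta_g$.

Under $\pi_e$, a trajectory enters a chain with probability $4\varepsilon$ and follows it to the end. It then arrives at $o'$ exactly when $\vartheta_g=1$. So $p=\alpha-\varepsilon+4\varepsilon(1-\alpha+\varepsilon)\vartheta_g$, as Step 1 requires.

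We check that $\nu\le\kappa\mu$, measuring mass within a component. After stage $k_0+1$, each absorbing state has behavior mass at least $1/(8\kappa')=1/\kappa$. The hub has behavior mass $h_0\in[1/(2\kappa'),1/\kappa']$, and its mass never exceeds $h_0$ afterwards. The total behavior mass $y_k$ in the lanes satisfies $y_{k+1}\le y_k/2+2wah_0$, so $y_k\le4wah_0$. Each block sends at most $2wah_0$ to the absorbing states. By \eqref{eq:a}, the hub therefore keeps mass at least $h_0(1-4w\beta a)\ge1/(4\kappa')$. It follows that at positions $1,\dots,\ell$ each lane state has behavior mass at least $a/(8\kappa')=a/\kappa$. Its target mass is at most $a$ at those positions and zero at all other stages. This verifies Assumption \ref{as:finite}.

\emph{Step 4: the parities are not observed.} Say that bit $s$ of a chain is \emph{seen} if a logged trajectory takes action $1$ in one of its two lane states at position $s$. Fix all bits and one chain. Let $Z$ count such moves of one logged trajectory on this chain, and divide them into maximal runs of consecutive moves.

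A run starts with an entry from the hub followed by action $1$. At any one stage, entry from the hub has conditional probability at most $2a$. So a first run occurs with probability at most $q=2a\ell/(B\kappa'G')$. Given the past at the end of a run, another occurs with probability at most $2a\ell\le1/6$. A run continues with probability at most $1/2$ at each move. Hence, given the past at its start, $(3/2)^{\text{length}}$ has mean at most $3$. Therefore
\[
\E(3/2)^Z\le1+\sum_{r\ge1}q\,6^{-(r-1)}3^r=1+6q.
\]
Seeing all $\ell$ bits requires at least $\ell$ moves in total. If $na/(B\kappa'G')\le1/80$, Markov's inequality bounds the probability of this by
\[
(2/3)^\ell e^{6nq}\le(2/3)^\ell e^{0.15\ell}\le e^{-\ell/4}\le(D')^{-2}.
\]
A component has at most $D'$ chains. So with probability at least $1-1/D'$, every chain in component $g$ has an unseen bit. This event is determined by the data.

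The likelihood depends on the bits of component $g$ only through the indicator that the seen bits agree with the observed transitions. Under either parity, any proper subset of the bits of a chain is uniform. The two mixture laws therefore agree on the event just described, and their total variation distance is at most $1/D'\le1/2$.

We have $G'D'\ge Kd/2$ and $\log D'\le2\log\Lambda$. By \eqref{eq:a}, the condition $na/(B\kappa'G')\le1/80$ thus holds for $\varepsilon=\min\{\alpha/32,\ c\,\delta_n\}$ with $c$ small. Taking the better of this construction and that of Step 2 proves the theorem.
\end{proof}

\section{UNKNOWN BEHAVIOR POLICIES}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:unknown} (Unknown behavior policy)}]
We couple each particle with a target trajectory $\tau_j$ having the same initial state. Call a particle \emph{faithful} while the two agree. While it is active and faithful, they use the same action. Condition on the past and on all actions of stage $k$, logged and simulated. The matching is then fixed. The matched logged transitions are independent with laws $P_k(\cdot|X_{ki},T_{ki})$, whatever the behavior policy is.

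For each faithful matched particle, draw the transition of $\tau_j$ by a maximal coupling with the copied transition, independently across particles. The two differ with probability at most $\omega_k$, in which case the particle becomes a \emph{stray}. Once a particle strays or is frozen, continue $\tau_j$ with fresh target draws. The $\tau_j$ are then i.i.d.\ from the target law. Let $S^g_{(i)}$ denote their ordered scores.

In group $g$, let $Z'_g$ count the strays and $Z''_g$ the particles frozen while faithful. Given the labels, $\E Z'_g\le\omega J_g$. Freezing can only increase a score, so
\begin{equation}\label{eq:sandwich}
S^g_{(\bar r_g-Z'_g)}\le\widehat Q_g\le S^g_{(\bar r_g+Z'_g+Z''_g)}.
\end{equation}
Condition on the labels. If $\bar r_g>J_g$, the coverage is one. Otherwise Lemma \ref{lem:rank}(a) gives
\[
\E F_g(\widehat Q_g)\ge\frac{\bar r_g}{J_g+1}-2\omega-\frac8{J_g}\ge1-\alpha.
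\]
This proves conditional validity.

For a bin $z$, let $N$ and $\widetilde N$ count the logged trajectories and the $\tau_j$ in $z$. Suppose the particles in $z$ are frozen. At most $\widetilde N$ of them are faithful. If $\widetilde N\le N/2$, the strays frozen there outnumber the faithful particles. If $\widetilde N>N/2$, then $\widetilde N\le3\widetilde N-N$. A stray is frozen at most once, so
\[
\sum_gZ''_g\le\sum_gZ'_g+\sum_z\big(3\widetilde N(z)-N(z)\big)_+.
\]
Put $\lambda=\E N$, so that $\E\widetilde N\le\lambda/12$. Bins with $\lambda=0$ contribute nothing. For the others, the inequality $(y-a)_+\le y^2/(4a)$, valid for $a>0$, gives
\[
\E(3\widetilde N-N)_+\le\E\big(3(\widetilde N-\E\widetilde N)-\lambda/4\big)_++\E\big((\lambda-N)-\lambda/2\big)_+\le\frac{9\operatorname{Var}\widetilde N}\lambda+\frac{\operatorname{Var}N}{2\lambda}\le2.
\]
Thus $\sum_g\E(Z'_g+Z''_g)\le2\omega J+2\bar D$. We may assume $\omega\le1$, since $\Risk\le1$. Then $\sum_g(\bar r_g-i_g)\le2\omega J+19G$. By \eqref{eq:sandwich}, Lemma \ref{lem:rank}(b) applies with $Z_g=\bar r_g-i_g+Z'_g+Z''_g$. The bound follows because $J\ge n/(24\bar\kappa)$.
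\end{proof}

\end{document}
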